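# Group-Strategyproof Price Splitting Along Multicast Trees: Exact Budget Balance with Polylogarithmic Communication per Layer

Claude

*Autonomous unpublished manuscript*

**Key words** Multirate Multicast, Price Splitting, Group Strategyproofness, Budget Balance, Communication Complexity

**Abstract** We consider a multicast tree whose $n$ users have private concave utilities and may misreport them, alone or in coalitions without side payments. For $K$ rate layers and fixed integer link prices of total $\Lambda$, we construct a deterministic group-strategyproof mechanism that splits the price of every link exactly among its users. It sends one message in each direction on each link, of $O(K\varepsilon^{-1}\log^2(2n\Lambda/\varepsilon))$ bits, whatever the depth of the tree. Its surplus is at least the optimal surplus at link prices inflated by $(1+\varepsilon)H_n$, where $H_n$ is the harmonic number. On every tree, its worst-case loss is at most $7+9\varepsilon$ times that of the Shapley mechanism. The known $\Omega(n)$ communication lower bound for such mechanisms assumes exact symmetry. We avoid it by letting co-located users pay prices that differ by a factor of at most $1+\varepsilon$. We also give a symmetric, approximately budget-balanced variant whose communication is logarithmic in $K$, and an extension to capacitated networks with many small groups.

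## 1 Introduction

In multirate multicast a signal is encoded in layers, and each link carries the layers needed by its most demanding downstream user. If the network charges a price per unit of rate on each link, the service provider must decide how the users of a link share that price. Stoenescu, Liu and Teneketzis [20] determined the optimal split for price-taking users, and computed it by passing prices down the tree and demands up the tree.

In that split, a link is paid for only by the users who receive the highest rate on it. A user who understands this can ask for less and ride free. The authors of [20] point out the difficulty and set it aside by assuming that users do not know that the service is multicast. They leave open whether link prices can be split in a way that withstands informed users and can still be computed along the tree with short messages.

One line of later work implements the optimal allocation in Nash equilibria [16, 19], where a user's correct message depends on those of the others. A second line asks that truthful reporting be a dominant strategy, and has centered on two mechanisms [11, 17]. The marginal cost mechanism is efficient and needs two messages per link (see [1] for several rates), but it can run a deficit and is open to collusion. The Shapley mechanism, which divides each link equally among its users [13], is budget balanced and group-strategyproof, and among such mechanisms it has the smallest worst-case loss of surplus [17].

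The obstacle is communication. Feigenbaum, Krishnamurthy, Sami and Shenker [10] proved that group strategyproofness and budget balance force $\Omega(n)$ bits over some links, already for one layer. Their standing assumptions include symmetry: users who are joined by a path of zero price and make equal reports must pay equal amounts. Work on reducing the communication has relaxed budget balance. Archer et al. [3] approximate the Shapley mechanism, with a trade-off between imbalance and communication that depends on the depth of the tree. Bläser gives further approximately balanced mechanisms with low communication [5], and studies budget balance with several rates [4]. Abandoning symmetry in the obvious way does not help. If users are asked in turn to pay their whole incremental cost, little communication is needed, but the loss can approach $n-1$ times the cost of the tree.

In this paper we show that budget balance need not be relaxed. The provider raises its price offers through a geometric sequence of levels. Between two levels it raises them one user at a time, in depth-first order. Since offers move continuously, each link can be closed at the moment when it is exactly paid for. Since the users of a subtree move consecutively, the subtree can describe a whole phase to its parent by two numbers.

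The contributions are the following.

1. Theorem 1 gives a group-strategyproof, exact splitting of link prices, computed with two messages per link of polylogarithmic length per layer. Its worst-case loss is within a constant factor of that of the Shapley mechanism on each individual tree. To our knowledge this combination is new even for one layer.
2. Theorem 2 gives a symmetric variant that overcharges by a factor of at most $1+\varepsilon$. Users only state demands at announced prices, as in [20], and the communication is logarithmic in the number of layers.
3. Theorem 3 supplies link prices for a capacitated network with many small groups, so that no price-taking assumption remains.

Several ingredients are known. Our cost shares belong to the family of equitable allocations of Jain and Vazirani [15], which extends the egalitarian solution of Dutta and Ray [9]. The passage from monotone cost shares to group strategyproofness is due to Moulin and Shenker [17], and was extended to several service levels in [7]. The recursion for link balances comes from [11]. The harmonic bound on the loss follows the method of [18], and was obtained for egalitarian mechanisms in [6]. What is new is the depth-first price path, the algorithm that evaluates it exactly, and the comparison with the Shapley mechanism on each tree (Property 5).

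Section 2 states the problem. Section 3 derives properties of the price process for one layer. Section 4 presents the algorithm and the theorems, and Section 5 concludes. The formal description of the algorithm and the proofs of the theorems are in the appendices.

## 2 The Multicast Problem with Strategic Users

### 2.1 The model, terminology and notation

A multicast tree consists of a source, a set $L$ of links, and users $1,\dots,n$, each attached to its own terminal link. Every node orders its outgoing links, and users are numbered in the resulting depth-first order. The set $R_l$ of users downstream of link $l$ therefore consists of consecutive integers. We write $n_l=|R_l|$. The link immediately upstream of $l$ is its *parent* $\pi(l)$, and the links immediately downstream form the set $\mathrm{Ch}(l)$ of its *children*.

We write $z^+=\max\{z,0\}$, $H_k=\sum_{i=1}^k 1/i$ with $H_0=0$, and $a(S)=\sum_{r\in S}a_r$. Throughout, $1/\varepsilon$ is a positive integer.

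**Assumption 1** *Rates lie in a set $X=\{s_0,\dots,s_K\}$ with $0=s_0<\dots<s_K$. Layer $k$ has width $\Delta_k=s_k-s_{k-1}$.*

**Assumption 2** *User $r$ has a private concave utility function $U_r$ with $U_r(0)=0$. Its payoff from rate $x_r$ and payment $P_r$ is $U_r(x_r)-P_r$.*

**Assumption 3** *The link prices $\lambda_l$ per unit of rate are fixed nonnegative integers. The nodes know $n$, $\varepsilon$ and $\Lambda=\max\{1,\sum_l\lambda_l\}$.*

On $X$, a utility function is determined by its slopes $v_r^k=(U_r(s_k)-U_r(s_{k-1}))/\Delta_k$, which are nonincreasing in $k$. A *report* is any nonincreasing sequence of $K$ real numbers.

For a set $S$ of users define

$$C(S)=\sum_{l:\,R_l\cap S\ne\emptyset}\lambda_l,\qquad \Phi(S)=\sum_{l\in L}\lambda_l H_{|R_l\cap S|}.$$

Here $C(S)$ is the cost of sending one unit of rate to $S$, and $\Phi$ is the potential of the Shapley value [12]. For a rate vector $x$ we set

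$$C(x)=\int_0^\infty C(\{r:x_r>s\})\,ds=\sum_{l\in L}\lambda_l\max_{r\in R_l}x_r,\qquad \Phi(x)=\int_0^\infty \Phi(\{r:x_r>s\})\,ds .$$

### 2.2 The design problem

The provider would like to maximize the *surplus*:

$$\max_{x\in X^n}\ \sum_{r}U_r(x_r)-C(x). \qquad\textbf{Max P}$$

A mechanism maps reports to rates and payments. Its *loss* is the value of **Max P** minus the surplus that it achieves under truthful reports. We impose three requirements.

**(R1) Exact splitting.** There are shares $\varphi_{l,r}\ge0$, for $r\in R_l$, such that $\sum_{r\in R_l}\varphi_{l,r}=\lambda_l\max_{r\in R_l}x_r$ for every link and $P_r=\sum_l\varphi_{l,r}$ for every user.

**(R2) Participation and sovereignty.** A truthful user has nonnegative payoff. A user who reports sufficiently large slopes receives rate $s_K$.

**(R3) Group strategyproofness.** Whatever the other users report, no coalition can misreport so that one of its members gains and none loses.

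These requirements rule out optimality, and two published results for $K=1$ say by how much. First, Moulin and Shenker [17] show that every budget-balanced mechanism with nonnegative payments that satisfies (R2) and (R3) has worst-case loss, over all utilities, at least

$$\Gamma= s_K\sum_{l\in L}\lambda_l\,(H_{n_l}-1). \tag{2.1}$$

The Shapley mechanism attains this value. When applied layer by layer, it has worst-case loss $\Gamma$ for every $K$.

Second, on a single shared link, a strategyproof, voluntary mechanism that recovers its cost cannot always obtain the optimal surplus at prices $\alpha\lambda$ unless $\alpha=\Omega(\log n)$. This follows from the social cost lower bound of Dobzinski et al. [8].

Our guarantee is stated in terms of

$$D(x)=(1+\varepsilon)\min\{H_n\,C(x),\ 3\,\Phi(x)\}. \tag{2.2}$$

**Normalization.** A link with $n_l=1$ is charged directly to its only user. We subtract this linear charge from the user's utility, which remains concave, and set the link's price to zero. Payoffs, surplus and $\Gamma$ do not change, and $D(x)$ decreases by at least the sum of the direct charges. It therefore suffices to treat the case in which $\lambda_l=0$ whenever $n_l=1$, and we do so from now on. In particular, terminal links have price zero.

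## 3 Properties of the Depth-First Price Process

In this section there is one layer, and user $r$ has value $v_r\in\mathbb R$ per unit of rate.

Let $t_0=0$. Let $t_1<\dots<t_J$ be the numbers $2^e(1+i\varepsilon)/(2n)$, for integers $e\ge0$ and $0\le i<1/\varepsilon$, up to the first that exceeds $\Lambda$. These *levels* are multiples of $u=\varepsilon/(2n)$, and

$$t_1=\frac1{2n},\qquad t_{j+1}\le(1+\varepsilon)t_j\ \ (j\ge1),\qquad J=O(\varepsilon^{-1}\log(2n\Lambda)). \tag{3.1}$$

**Definition 1** *Time runs over $[0,J]$, and phase $j$ is the interval $[j-1,j]$. The offer $q_r(\tau)$ to user $r$ starts at $0$. In phase $j$ it rises linearly from $t_{j-1}$ to $t_j$ during $[j-1+\frac{r-1}{n},\,j-1+\frac rn]$, and it is constant otherwise.*

**Definition 2** *The balance of the terminal link $l$ of user $r$ is $W_l(\tau;v)=q_r(\tau)$ if $q_r(\tau)\le v_r$, and $W_l(\tau;v)=-1$ otherwise. The balance of any other link is*

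$$W_l(\tau;v)=-\lambda_l+\sum_{c\in \mathrm{Ch}(l)}W_c(\tau;v)^+. \tag{3.2}$$

*The closing time of link $l$ is*

$$\theta_l(v)=\min\{\tau:\ \theta_{\pi(l)}(v)\le\tau\le J,\ \ W_l(\tau;v)\ge0\}. \tag{3.3}$$

*Here $\theta_{\pi(l)}=0$ for links leaving the source, and $\min\emptyset=\infty$.*

Terminal balances are left-continuous and upper semicontinuous in $\tau$, and (3.2) preserves both properties. The minimum in (3.3) is therefore attained.

Let $\theta_r(v)$ be the closing time of the terminal link of $r$. The *served set* is $Q(v)=\{r:\theta_r(v)<\infty\}$. A served user pays the *service price* $p_r(v)=q_r(\theta_r(v))$, which is at most $v_r$.

For a set $S$, let $v^S$ equal $t_J$ on $S$ and $-1$ elsewhere. Every link upstream of a member of $S$ has $W_l(J;v^S)\ge t_J-\Lambda>0$, so $Q(v^S)=S$. We call $\xi_r(S)=p_r(v^S)$ the *cost share* of $r$ in $S$.

**Property 1** If $v\le v'$, then $\theta_l(v')\le\theta_l(v)$ for all $l$. Hence $Q(v)\subseteq Q(v')$ and $p_r(v')\le p_r(v)$ for $r\in Q(v)$. In particular, $\xi_r(S')\le\xi_r(S)$ whenever $r\in S\subseteq S'$.

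*Proof* Raising $v$ cannot lower any balance. By induction from the source, the set in (3.3) for $v'$ contains the set for $v$. The other claims follow because offers are nondecreasing in time. □

**Property 2** The service prices can be divided among the links so that each user pays only for links on its own path, and each link used by $Q(v)$ receives exactly $\lambda_l$. In particular, $\sum_{r\in S}\xi_r(S)=C(S)$.

*Proof* Put $f_l=W_l(\theta_l)\ge0$ if $\theta_l<\infty$, and $f_l=0$ otherwise. If $\theta_{\pi(l)}<\theta_l<\infty$, then $W_l$ is negative just before $\theta_l$, so $f_l=0$ by left-continuity. If $\theta_l=0$, then $f_l=0$ because all offers are zero. Thus $f_l=0$ on every link leaving the source.

Let $l$ be a non-terminal link with $\theta_l<\infty$, and let $c$ be a child. If $W_c(\theta_l)\ge0$, then $\theta_c=\theta_l$. Otherwise $\theta_c>\theta_l$ and $f_c=0$. In both cases $f_c=W_c(\theta_l)^+$, so (3.2) gives

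$$\sum_{c\in\mathrm{Ch}(l)}f_c=\lambda_l+f_l .$$

Thus $f$ is a flow of money toward the source. Each served user puts in $p_r$, each closed link retains $\lambda_l$, and nothing reaches the source. All links used by $Q(v)$ are closed. The division is obtained by letting each link retain the same fraction of every contribution that reaches it. □

Call $S$ *affordable* at $v$ if $\xi_r(S)\le v_r$ for all $r\in S$.

**Property 3** The set $Q=Q(v)$ is affordable and contains every affordable set. Moreover, $p_r(v)=\xi_r(Q)$ for $r\in Q$.

Thus the reports affect prices only through the served set.

*Proof* We first show that $W_l(\theta_l(v);v^Q)\ge W_l(\theta_l(v);v)$ whenever $\theta_l(v)<\infty$. For a terminal link the user belongs to $Q$, and equality holds. For any other link, each child that contributes a positive amount to the right-hand side closes at the same time $\theta_l(v)$. The inequality therefore follows by induction from the terminal links. Induction from the source in (3.3) now gives $\theta_l(v^Q)\le\theta_l(v)$. Hence $\xi_r(Q)\le p_r(v)\le v_r$ on $Q$.

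Next let $S$ be affordable, let $R_l\cap S\neq\emptyset$, and put $\tau=\theta_l(v^S)$. Every $r\in R_l\cap S$ has $q_r(\tau)\le\xi_r(S)\le v_r$. Therefore $W_l(\tau;v)\ge W_l(\tau;v^S)\ge0$. Induction from the source gives $\theta_l(v)\le\theta_l(v^S)$ on these links. So $S\subseteq Q$, and $p_r(v)\le\xi_r(S)$ on $S$. Taking $S=Q$ completes the proof. □

The next two properties bound the loss. Define $a_r=p_r(v)$ for $r\in Q(v)$, and $a_r=v_r$ otherwise. Then $a\le v$, and $a_r$ is the part of its value that user $r$ either pays or forgoes.

**Property 4** Every nonempty set $B$ satisfies $|B|\min_{r\in B}a_r\le(1+\varepsilon)\,C(B)$.

*Proof* We may assume $a_r>0$ on $B$. If $C(B)=0$, then $\xi_r(B)=0$ on $B$, so $B$ is affordable and $a_r=0$ on $B$ by Properties 1 and 3. Hence $C(B)\ge1$.

Let $t_j$ be the smallest level exceeding $C(B)/|B|$. Since $C(B)/|B|>t_1$, (3.1) gives $t_j\le(1+\varepsilon)C(B)/|B|$. Suppose that $a_r>t_j$ for all $r\in B$.

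By Property 2, some $r\in B$ has $\xi_r(B)<t_j$, and therefore $\theta_r(v^B)\le j$. Let $v'_i=t_j$ for $i\in B$, and $v'_i=\min\{v_i,-1\}$ otherwise. The balances for $v'$ and $v^B$ coincide on $[0,j]$, so $\theta_r(v')\le j$. Since $v\ge v'$, Property 1 gives $r\in Q(v)$ and $a_r\le t_j$, a contradiction. □

**Property 5** Suppose that $b\in\mathbb R^n$ satisfies $|B|\min_{r\in B}b_r\le C(B)$ for every nonempty $B$. Then, for every $S$,

$$b(S)\le\min\{H_n\,C(S),\ 3\,\Phi(S)\}.$$

*Proof* Both $C$ and $\Phi$ are monotone, so we may assume $b_r>0$ on $S$. The $i$th largest entry of $b$ on $S$ is at most $C(S)/i$. This gives the first bound.

For the second bound, consider only links with $\nu_l=|R_l\cap S|\ge1$. Assign to each such link an *owner* $o(l)$, a member of $R_l\cap S$ with the largest value of $b$. Put

$$\beta_l=b_{o(l)}\,e^{-2H_{\nu_l}},$$

and call $l$ *crowded* at $t>0$ if $t\le\beta_l$. Divide $\{r\in S:b_r\ge t\}$ into the set $B_t$ of users with no crowded link on their path, and the remainder $B'_t$. Then

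$$b(S)=\int_0^\infty\big(|B_t|+|B'_t|\big)\,dt .$$

Every link used by $B_t$ satisfies $\beta_l<t\le b_{o(l)}$. By hypothesis $t|B_t|\le C(B_t)$. Hence

$$\int_0^\infty|B_t|\,dt\ \le\ \sum_l\lambda_l\int_{\beta_l}^{b_{o(l)}}\frac{dt}{t}\ =\ 2\,\Phi(S). \tag{3.4}$$

The links owned by a user $r$ lie on its path, so their sets $R_l\cap S$ are nested. The number of members of $S$ downstream of a crowded link owned by $r$ is thus the largest $\nu_l$ among those links, or zero if there is none. This is at most the number of integers $k\ge1$ with $t\le b_re^{-2H_k}$. Summing over owners and integrating,

$$\int_0^\infty|B'_t|\,dt\ \le\ b(S)\sum_{k\ge1}e^{-2H_k}. \tag{3.5}$$

The sequence $H_k-\ln(k+\frac12)$ decreases to Euler's constant $\gamma$. The last sum is therefore at most $e^{-2\gamma}\sum_{k\ge1}\frac1{k(k+1)}=e^{-2\gamma}<\frac13$. Adding (3.4) and (3.5) gives $b(S)\le2\Phi(S)+\frac13b(S)$. □

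**Property 6** No closing time lies in $(0,1]$. Two served users joined by a path of zero-price links have the same closing time, and their service prices differ by a factor of at most $1+\varepsilon$.

*Proof* A non-terminal link of price zero closes together with its parent. A terminal link closes together with its parent or never. The two users therefore have the same closing time.

It also follows that a link with $\theta_{\pi(l)}<\theta_l<\infty$ has $\lambda_l\ge1$. On $[0,1]$ such a link has $W_l\le nt_1-1<0$. So no closing time lies in $(0,1]$. The two prices are then both zero, or both in $[t_{j-1},t_j]$ for some $j\ge2$, and (3.1) applies. □

Property 2 will yield exact splitting, Properties 1 and 3 the incentives, and Properties 4 and 5 the bounds on the loss. None of them uses the order in which users move within a phase. That order is used only to reduce communication.

## 4 A Group-Strategyproof Price Splitting Algorithm

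The mechanism runs the process of Section 3 on every layer. Let $v^k$ be the vector of reported slopes for layer $k$, and let $Q_k=Q(v^k)$. Property 1 gives $Q_1\supseteq\dots\supseteq Q_K$, so each user receives an initial segment of the layers. Its rate and payment are

$$x_r=\sum_{k:\,r\in Q_k}\Delta_k,\qquad P_r=\sum_{k:\,r\in Q_k}\Delta_k\,\xi_r(Q_k). \tag{4.1}$$

### 4.1 An example with two users

Two users with $U_r(x)=6\ln(1+x)$ share a link of price $3$, and rates are integers. The optimal split of [20] charges each user $1.5$ per unit. Both receive rate $3$ and have payoff $6\ln4-4.5\approx3.82$. If user 2 claims to need no more than rate $1$, then user 1 bears the whole price and buys rate $1$. User 2 pays nothing, and its payoff rises to $6\ln2\approx4.16$.

Now take $\varepsilon=1$, so that the positive levels are powers of two. The offers pass through $(1,1)$, $(2,1)$, $(2,2)$, $(4,2)$ and $(4,4)$. If both users stay, the link closes at $(2,1)$. If one leaves, the other must pay $3$. The slopes are approximately $4.16$, $2.43$, $1.73,\dots$, so both users receive rate $2$. They pay $4$ and $2$, which covers the link exactly. The surplus is about $7.18$, against an optimum of about $7.64$.

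### 4.2 Description of the algorithm

A balance $W_l(\cdot)$ may rise and fall many times within a phase, as offers increase and users leave. The algorithm never transmits this function.

**Upward pass.** For each layer and phase, a link reports its balance at the end of the phase and its largest balance during the phase. Only one child of a link changes at any moment, so both numbers can be computed from those of the children.

**Downward pass.** For each layer, a link receives a level and an amount of money that it must pass upstream. It finds the first phase in which its balance reaches that amount, and the child that is moving at that moment. This child is asked for the exact amount still missing. Every other child stands at one of two adjacent levels and is told which.

Appendix A gives the details. The following theorem is proved in Appendix B.

**Theorem 1** *Under Assumptions 1–3, mechanism (4.1) satisfies (R1), (R2) and (R3). In addition:*

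*(a) Under truthful reports, its surplus is at least $\sum_rU_r(x_r)-D(x)$ for every $x\in X^n$.*

*(b) Its loss is at most $(7+9\varepsilon)\,\Gamma$.*

*(c) Two users who are joined by a path of zero-price links and receive the same layer pay prices for it that differ by a factor of at most $1+\varepsilon$.*

*(d) It is computed exactly with one message in each direction on each link. Each message has $O(K\varepsilon^{-1}\log^2(2n\Lambda/\varepsilon))$ bits.*

For $K=1$, the results quoted in Section 2.2 show that (b) is optimal up to the constant on every tree, and that the factor $H_n$ in (2.2) has the optimal order.

*Remark 1* Suppose that rates may take any value in $[0,1]$ and that the original utilities are nondecreasing. Use the layers $s_k=\min\{1,\delta(1+\varepsilon)^{k-1}\}$ with $0<\delta<1$, so that $K=O(\varepsilon^{-1}\log(2/\delta))$. Rounding any $x$ up gives $\hat x\le(1+\varepsilon)x+\delta$ coordinatewise. By (a), the surplus is at least $\sum_rU_r(x_r)-(1+\varepsilon)D(x)-6\delta H_n\Lambda$ for every $x\in[0,1]^n$.

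If links may close only at the ends of phases, symmetry is restored at the expense of a small overcharge. The following theorem is proved in Appendix C.

**Theorem 2** *Under Assumptions 1–3 there is a mechanism that satisfies (R2), (R3) and parts (a) and (b) of Theorem 1, and has the following properties.*

*(i) Payments are nonnegative, and their sum lies between the cost of the allocation and $1+\varepsilon$ times that cost.*

*(ii) Users who are joined by a path of zero-price links and make equal reports receive equal rates and make equal payments.*

*(iii) Each user states only its demands at $J+1$ prices fixed in advance. Each link carries $O(\varepsilon^{-1}\log(K+1)\log^2(2n\Lambda/\varepsilon))$ bits in total.*

Thus the linear lower bound of [10] disappears when either symmetry or budget balance is relaxed by a factor $1+\varepsilon$, in the sense of these two theorems.

### 4.3 Link prices for a capacitated network

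Now let $M$ groups share a network with link set $L$ and capacities $c_l$. Each group has a fixed tree and at most $n$ users, and each user belongs to one group. Let $R_{l,m}$ be the set of users of group $m$ downstream of $l$. The network problem of [20], with rates in $X$, is

$$\mathrm{OPT}=\max\Big\{\sum_rU_r(x_r):\ \sum_{m=1}^M\max_{r\in R_{l,m}}x_r\le c_l\ \text{ for all } l\in L\Big\},$$

where an empty maximum is zero. The network visits the groups once, in random order. It posts link prices to each group, applies Theorem 1, and updates the prices according to the rates used. The following theorem is proved in Appendix D.

**Theorem 3** *Let Assumptions 1 and 2 hold with $s_K=1$. Suppose that $U_r(s_1)/s_1\le V/n$ for all users and a known $V>0$, and that $c_l\ge\lceil\sqrt M\rceil+1$ for all links. Then link prices can be posted so that, for every order of the groups:*

*(i) the capacity constraints hold, and (R1) holds in every group, whatever the reports;*

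*(ii) truthful users have nonnegative payoffs, (R3) holds for coalitions within a group, and no coalition at all can make each of its members strictly better off.*

*Under truthful reports and a uniformly random order, the expected total utility is at least*

$$\frac{\mathrm{OPT}}{(1+\varepsilon)H_n}-12\,V\,|L|\sqrt M .$$

The additive term is of lower order when $\mathrm{OPT}$ grows linearly in $M$ and $n$, $V$ and $|L|$ are fixed.

## 5 Conclusion

Link prices on a multirate multicast tree can be split exactly, in a group-strategyproof way, with two messages per link of polylogarithmic length per layer. On every tree, the worst-case loss is within a constant factor of that of the Shapley mechanism.

We do not know whether that constant can be brought close to one, or whether exact splitting is possible with communication logarithmic in $K$. The factor in Theorem 3 is not claimed to be optimal. Our incentive guarantees do not cover side payments or false identities.

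# Appendices

## A Formal Setup

We describe the algorithm for one layer. The messages for all layers are sent together. The computation for a link is performed at its downstream node.

**Upward pass.** Link $l$ sends numbers $A_l^0,\dots,A_l^J$ and $\hat A_l^1,\dots,\hat A_l^J$.

*Terminal link of user $r$:* set $A_l^j=t_j$ if $t_j\le v_r$, and $A_l^j=-1$ otherwise. Set $\hat A_l^j=\min\{t_j,v_r\}$ if $t_{j-1}\le v_r$, and $\hat A_l^j=-1$ otherwise.

*Link with children $c_1,\dots,c_d$, in order:* set

$$A_l^j=-\lambda_l+\sum_{i}(A_{c_i}^j)^+,$$

$$E_{l,i}^j=-\lambda_l+\sum_{i'<i}(A_{c_{i'}}^j)^++\sum_{i'>i}(A_{c_{i'}}^{j-1})^+,$$

$$\hat A_l^j=\max_i\big[E_{l,i}^j+(\hat A_{c_i}^j)^+\big].$$

**Downward pass.** A message is either a pair $(j,w)$ with $w\ge0$, or *Stop*. The source sends $(0,0)$ on each outgoing link. *Stop* is forwarded to all children, and a user who receives it is not served.

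*Non-terminal link $l$, on receiving $(j,w)$:*

1. If $A_l^j\ge w$, send $(j,0)$ to all children and finish.
2. Otherwise find the least $h>j$ with $\hat A_l^h\ge w$. If there is none, send *Stop* to all children and finish.
3. Find the least $i$ with $E_{l,i}^h+(\hat A_{c_i}^h)^+\ge w$. Send $(h,0)$ to $c_1,\dots,c_{i-1}$. Send $(h-1,\,w-E_{l,i}^h)$ to $c_i$. Send $(h-1,0)$ to $c_{i+1},\dots,c_d$.

*Terminal link of user $r$, on receiving $(j,w)$:* serve $r$ at price $\max\{t_j,w\}$ if this is at most $v_r$. Otherwise do not serve $r$.

## B Proof of Theorem 1

We first show that the algorithm computes the process of Section 3, and that its messages are short.

**Lemma 1** *The algorithm serves exactly $Q(v)$, at the prices $p_r(v)$.*

*Proof* The *window* of $l$ in phase $j$ is the closed interval during which the offers to $R_l$ move. Within the phase, $W_l$ is constant up to the start of its window and from the end of its window onward. The windows of $c_1,\dots,c_d$ follow one another and together form the window of $l$. Induction from the terminal links therefore gives

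$$A_l^j=W_l(j),\qquad \hat A_l^j=\max_{\tau\in[j-1,j]}W_l(\tau),$$

$$W_l=E_{l,i}^j+W_{c_i}^+\quad\text{on the window of $c_i$ in phase } j. \tag{B.1}$$

Let $F_l(j,w)$ be the first time in $[j,J]$ at which $W_l\ge w$, or $\infty$ if there is none. Write $\tau\equiv_l\tau'$ if both times are infinite, or if both are finite and the offers to $R_l$ agree at the two times. We prove the following claim by induction from the source:

> If $l$ receives $(j,w)$, then $\theta_l\equiv_lF_l(j,w)$. If $l$ receives *Stop*, then $\theta_l=\infty$.

For links leaving the source, this is (3.3). For the induction step we use the following implication, for a child $c$ of $l$ and an integer $j'$:

$$\theta_l\equiv_cj'\ \Longrightarrow\ \theta_c\equiv_cF_c(j',0). \tag{B.2}$$

It holds because the offers to $R_c$, and hence $W_c$, are constant between $\theta_l$ and $j'$.

In Step 1 we have $F_l(j,w)=j$, and (B.2) applies to every child. If *Stop* is sent or forwarded, then $\theta_l=\infty$, and the same holds for the children.

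In Step 3, the choice of $h$ and $i$ implies that $W_l<w$ from time $j$ up to and including the start of the window of $c_i$ in phase $h$. It also implies that $W_l$ reaches $w$ in that window. By (B.1), the amount $w'=w-E_{l,i}^h$ is positive, and within the window $W_l\ge w$ if and only if $W_{c_i}\ge w'$. Since $W_{c_i}$ is constant from time $h-1$ to the start of its window,

$$F_l(j,w)=F_{c_i}(h-1,w').$$

At this time $W_{c_i}>0$. Hence $W_{c_i}(\theta_l)>0$ and $\theta_{c_i}=\theta_l$, which proves the claim for $c_i$. An earlier child $c$ has $\theta_l\equiv_ch$, and a later child has $\theta_l\equiv_ch-1$. For these children (B.2) applies.

Finally, $w'\le w+\lambda_l$, so every message has $w\le\Lambda<t_J$. On a terminal link, $F_l(j,w)$ is therefore finite exactly when $\max\{t_j,w\}\le v_r$, and the offer at that time is $\max\{t_j,w\}$. □

**Lemma 2** *The outcome does not change if each $v_r$ is rounded down to a multiple of $u$ and then clipped to $[-1,t_J]$. After this is done, every number sent has $O(\log(2n\Lambda/\varepsilon))$ bits.*

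*Proof* Levels and link prices are multiples of $u$. If the values are also multiples of $u$, then so are all monetary amounts computed in Appendix A. Applying Lemma 1 to $v^S$ shows that every $\xi_r(S)$ is a multiple of $u$ in $[0,t_J]$. Rounding and clipping therefore preserve the affordable sets, and by Property 3 they preserve the outcome. Every monetary amount sent is a multiple of $u$ of absolute value at most $nt_J\le2n\Lambda$, and every index is at most $J$. □

*Proof of Theorem 1*

**Communication and symmetry.** A link sends $K(2J+1)$ numbers upstream and receives at most $2K$. Part (d) follows from Lemmas 1 and 2 and (3.1). Part (c) is Property 6.

**Requirements (R1) and (R2).** Multiply the division of Property 2 for layer $k$ by $\Delta_k$, and sum over layers. Since the sets $Q_k$ are nested, this gives (R1). A truthful user never pays more for a layer than its value. If $v_r^K\ge t_J$, then $\{r\}$ is affordable in every layer. This gives (R2).

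**Requirement (R3).** Let $v$ consist of the true slopes of a coalition $G$ and arbitrary reports of the other users. Let $v'$ differ from $v$ only on $G$, and let $Q_k$ and $Q'_k$ be the corresponding served sets.

If $Q'_k\subseteq Q_k$, then no member of $G$ gains in layer $k$. Indeed, a member of $Q'_k$ pays at least as much as before, by Property 1. Any other member obtains zero in place of a nonnegative amount. So if this inclusion holds for every $k$, no member gains.

Otherwise let $k$ be the first layer with $Q'_k\not\subseteq Q_k$, and put $S=Q_k\cup Q'_k$. By Property 3, $S$ is not affordable at $v^k$, so some $r\in S$ has $\xi_r(S)>v_r^k$. Members $i$ of $Q_k$ satisfy $\xi_i(S)\le\xi_i(Q_k)\le v_i^k$. Hence $r\in Q'_k\setminus Q_k$, and

$$(v')_r^k\ \ge\ \xi_r(Q'_k)\ \ge\ \xi_r(S)\ >\ v_r^k .$$

Thus $r$ misreports, so $r\in G$. It gains nothing in the layers below $k$. Under $v$ it receives no layer $h\ge k$. Under $v'$ it receives layer $k$, and for each layer $h\ge k$ that it receives it pays

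$$\xi_r(Q'_h)\ \ge\ \xi_r(Q'_k)\ >\ v_r^k\ \ge\ v_r^h$$

per unit of rate. So $r$ is strictly worse off.

**Part (a).** Fix a layer, with true values $v$ and served set $Q$, and let $S$ be any set of users. Property 2 and $a\le v$ give

$$v(Q)-C(Q)=\sum_{r=1}^n(v_r-a_r)\ \ge\ v(S)-a(S).$$

By Property 4, the vector $a/(1+\varepsilon)$ satisfies the hypothesis of Property 5. Hence

$$v(Q)-C(Q)\ \ge\ v(S)-(1+\varepsilon)\min\{H_nC(S),\,3\Phi(S)\}. \tag{B.3}$$

In layer $k$ take $S=\{r:x_r\ge s_k\}$. Multiplying by $\Delta_k$ and summing over $k$ gives (a).

**Part (b).** Let $x$ be optimal for **Max P**. By (B.3), the loss per unit of rate in each layer is at most

$$3(1+\varepsilon)\Phi(S)-C(S)\ \le\ \sum_l\lambda_l\big(3(1+\varepsilon)H_{n_l}-1\big).$$

By the normalization, only links with $H_{n_l}\ge\frac32$ contribute. For $H\ge\frac32$ we have $3(1+\varepsilon)H-1\le(7+9\varepsilon)(H-1)$. Summing over layers gives (b). □

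## C Proof of Theorem 2

Restrict $\tau$ in (3.3) to integers, and mark the resulting quantities with a bar. Rates and payments are defined as in (4.1).

**Incentives, payments and surplus.** The proofs of Properties 1 and 3 hold unchanged. So do the proofs of (R2) and (R3), which use only those properties. The first paragraph of the proof of Property 6 gives (ii).

For the values $v^S$, all balances are nondecreasing in time, so $\bar\theta_l(v^S)=\lceil\theta_l(v^S)\rceil$. By Property 6 and (3.1),

$$\xi_r(S)\le\bar\xi_r(S)\le(1+\varepsilon)\,\xi_r(S).$$

This gives (i). The proof of Property 4 also carries over: $C(B)=0$ implies $\bar\xi_r(B)=0$, and $\theta_r(v^B)\le j$ implies $\bar\theta_r(v^B)\le j$. Since payments cover the cost, the surplus of a layer is at least $\sum_r(v_r-\bar a_r)$. Hence (B.3) holds, and with it parts (a) and (b) of Theorem 1.

**Demands.** Write $W_l^k(j)=W_l(j;v^k)$, which is nonincreasing in $k$. It depends on user $r$ only through the number $d_r^j$ of layers with $v_r^k\ge t_j$. The rate $s_{d_r^j}$ is the user's largest optimal demand at price $t_j$, charged on top of the price of its unshared links.

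Each user submits $d_r^0\ge\dots\ge d_r^J$ at the start. Every such list arises from some report, so (R3) covers all possible answers.

**Communication.** Let $y_l^j$ be the number of layers in which $l$ has closed by time $j$. These layers form an initial segment, by Property 1. Put $y_l^{-1}=0$, and put $y_{\pi(l)}^j=K$ for links leaving the source. For $k\ge1$, the definition of closing times gives

$$k\le y_l^j\iff k\le y_l^{j-1}\ \text{ or }\ \big(k\le y_{\pi(l)}^j\text{ and }W_l^k(j)\ge0\big). \tag{C.1}$$

For $k>K$ we let all terminal balances be $-1$. Both sides of (C.1) are then false.

For $j=0,\dots,J$ in turn, we find all the numbers $y_l^j$ by simultaneous bisection, in the manner of [14]. Let $g=\lceil\log_2(K+1)\rceil$. Both ends of link $l$ keep an interval $I_l$ containing $y_l^j$, initially $\{0,\dots,2^g-1\}$. Each step halves every interval, so any two intervals are equal or disjoint. In a step, link $l$ tests (C.1) at the first element $k$ of the upper half of $I_l$.

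Suppose that a child $c$ has $I_c\ne I_l$. Since $y_c^j\le y_l^j$, the interval $I_c$ lies below $I_l$. For $k_0=\min I_l$ we then have $y_c^j<k_0\le y_l^j$, and (C.1) for $c$ gives

$$W_c^k(j)\le W_c^{k_0}(j)<0 .$$

Only children with $I_c=I_l$ can therefore contribute to $W_l^k(j)$, and these children test the same $k$. So one number sent upstream on each link suffices to compute all the balances needed in the step.

The condition $k\le y_{\pi(l)}^j$ is the result of the parent's own test if $I_{\pi(l)}=I_l$, and it is true otherwise. For links leaving the source it reads $k\le K$. So one bit sent downstream on each link completes the step.

There are $(J+1)g$ steps, each using $O(\log(2n\Lambda/\varepsilon))$ bits per link. At the end, the user on terminal link $l$ has rate $s_{y_l^J}$ and pays $\sum_{j=0}^Jt_j\,(s_{y_l^j}-s_{y_l^{j-1}})$. This proves (iii). □

## D Proof of Theorem 3

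The price update is a dual gradient step, analyzed as is usual for online allocation in random order (see [2]).

Reported slopes above $V/n$ are reduced to $V/n$, which does not affect truthful reports. Put

$$N=\lceil\sqrt M\rceil,\qquad \eta=V/N,\qquad \rho_l=\min\{1,\ (c_l-N-1)/M\}.$$

Start with $z_l^1=0$. The $i$th group in the order faces the prices $\lambda_l^i=\eta\lceil z_l^i\rceil$, which are integers in the monetary unit $\eta$. If that group uses rate $y_l^i\in[0,1]$ on link $l$, set

$$z_l^{i+1}=(z_l^i+y_l^i-\rho_l)^+.$$

**Feasibility.** By (R1), $\lambda_l^iy_l^i$ is at most the total payment of the group's users downstream of $l$. This payment is at most their total reported utility, which is at most $Vy_l^i$. If $z_l^i>N$, then $\lambda_l^i>V$, and so $y_l^i=0$. It follows that $z_l^i\le N+1$ and $\lambda_l^i\le2V$ at all times. Therefore

$$\sum_iy_l^i\ \le\ M\rho_l+z_l^{M+1}\ \le\ c_l .$$

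**Incentives.** The prices posted to a group depend only on the reports of earlier groups. Theorem 1 therefore gives nonnegative payoffs to truthful users, and (R3) within each group. For a general coalition, consider the earliest group that contains one of its members. The deviation does not change that group's prices. By (R3), the members in that group cannot all gain strictly.

**Total utility.** Put $\alpha=(1+\varepsilon)H_n$, and fix an optimal allocation. Let $\tilde U^i$ and $\tilde y^i$ be the total utility and the link rates that it assigns to the $i$th group in the order. Let $U^i$ be that group's total utility under the mechanism.

Apply Theorem 1(a) to the optimal allocation and to the zero allocation. Averaging the two inequalities with weights $1/\alpha$ and $1-1/\alpha$ gives

$$U^i\ \ge\ \frac{\tilde U^i}{\alpha}+\sum_l\lambda_l^i(y_l^i-\rho_l)-\sum_l\lambda_l^i(\tilde y_l^i-\rho_l). \tag{D.1}$$

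Summing $(z_l^{i+1})^2\le(z_l^i)^2+2z_l^i(y_l^i-\rho_l)+1$ over $i$ gives $\sum_iz_l^i(y_l^i-\rho_l)\ge-M/2$. Rounding $z_l^i$ up changes each term by at most $1$. Hence

$$\sum_i\lambda_l^i(y_l^i-\rho_l)\ \ge\ -\tfrac32\eta M\ \ge\ -\tfrac32V\sqrt M. \tag{D.2}$$

Let $\mu_l$ be the average, over all groups, of the optimal rate on link $l$. Then $\mu_l\le\min\{1,c_l/M\}\le\rho_l+(N+1)/M$.

Given the first $i-1$ groups, $\lambda_l^i$ is fixed, and the expectation of $\tilde y_l^i$ is the average over the remaining $M-i+1$ groups. These groups form a uniformly random subset. Their average therefore has mean $\mu_l$ and variance at most $1/(M-i+1)$. Since $0\le\lambda_l^i\le2V$,

$$\mathbb E\sum_i\lambda_l^i(\tilde y_l^i-\rho_l)\ \le\ 2V\sum_{i=1}^M\Big(\frac1{\sqrt{M-i+1}}+\frac{N+1}M\Big)\ \le\ 10V\sqrt M. \tag{D.3}$$

Summing (D.1) over $i$, and applying (D.2) and (D.3) to every link, gives the stated bound. □
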